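# The number of binary variables needed in the betweenness models for the single-row and the T-row facility layout problem

Claude

*Autonomous unpublished manuscript*

We study how many variables have to be declared binary in Amaral's betweenness model for the Single-Row Facility Layout Problem and in Dahlbeck's model for the T-Row Facility Layout Problem with a prescribed department at the crossroad. For $n$ departments, Dahlbeck showed that $n^2+O(n)$ and $\frac12n^2+O(n)$ binary variables, respectively, make all others integral. We prove that the minimum is $\frac25n^2+O(n)$ for both models, whatever valid inequalities are added.

Fewer are needed if the chosen variables only have to give the correct optimal value for all lengths and weights. Then $\frac15n^2+O(n)$ suffice for both models. For the T-row model this is best possible, even with all valid inequalities on three departments besides the prescribed one. With valid inequalities on any fixed number of departments, both models still need quadratically many binary variables.

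**Key words.** Facilities planning and design; Mixed-Integer Linear Programming; Betweenness variables; Implied integrality

## 1 Introduction

An instance of a row layout problem has departments $[n]=\{1,\dots,n\}$, $n\ge3$, with lengths $\ell_i>0$ and weights $w_{ij}=w_{ji}\ge0$. The departments are placed without overlap so as to minimize $\sum_{i<j}w_{ij}d_{ij}$, where $d_{ij}$ is the distance between the centers of $i$ and $j$ along the rows. The Single-Row Facility Layout Problem (`SRFLP`) has one row. In the T-Row Facility Layout Problem (`TRFLP`), a vertical row 2 branches off a horizontal row 1. Dahlbeck [4] reduces the `TRFLP` to the problems $s$-`TRFLP`, $s\in[n]$, in which department $s$ is centered at the crossroad in row 1.

For both problems we fix $s\in[n]$ and set $W:=[n]\setminus\{s\}$ and $m:=n-1$. A layout distributes $W$ over *legs*: left of $s$, right of $s$ and, in the $s$-`TRFLP`, row 2. Free space never helps, so a layout is given by an order on each leg.

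The mixed-integer linear programming (`MILP`) models of [1, 4] use betweenness variables $x_{ikj}=x_{jki}$, which indicate that $k$ lies between $i$ and $j$. We write $x$ for the vector of all variables of a model, and call the 0/1 vector describing a layout a *layout vector*. An inequality is *valid* if all layout vectors satisfy it. It is *$r$-local* if the indices of its variables contain at most $r$ departments of $W$ in total.

Let $B$ be a set of variables. A point of the linear relaxation is *$B$-feasible* if it is binary on $B$. We call $B$

- *forcing* if every $B$-feasible point is a layout vector;
- *exact* if, for every instance with $n$ departments, the minimum of the objective over the $B$-feasible points is the optimal layout cost.

Every forcing set is exact, but not conversely.

**Example 1.** *For $n=3$ the single-row relaxation is the triangle $x_{123}+x_{132}+x_{213}=1$, $x\ge0$, whose vertices are the layout vectors. The empty set is exact, while a forcing set needs two variables.*

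### 1.1 Literature Review

Amaral [1] introduced the betweenness model for the `SRFLP` with $\Theta(n^3)$ binary variables, and recent work still states it in this form [11]. The closest results to ours are due to Dahlbeck. He gives a forcing set of size $m(m-1)$ for Amaral's model [4, Proposition 1], and one of size $\binom m2+2m$ for his T-row model [4, Theorem 3]. We are not aware of smaller published sets, or of published lower bounds, for these models.

Van der Hulst and Walter [8] study such reductions in general. Forcing sets correspond to their implied fixed integrality, and the exact sets we construct give implied integrality in their sense. Cevallos, Weltge and Zenklusen [3] bound the number of integer variables in extended formulations of other polytopes. Our question concerns the variables of the given models, not reformulations.

We use several known ideas:

- transitive orientations and inversion graphs [7], and cyclic difference constructions [12];
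- the midpoint argument [9] and the friendship paradox [6];
- threshold rounding as for order polytopes [13], and the representation of orders by flows [5];
- Padberg's clique inequalities [10], and the fact that $\sum_{i<j}\ell_i\ell_jd_{ij}$ is the same for all single-row layouts [2].

### 1.2 Our Contribution

We determine how far Dahlbeck's two forcing sets can be reduced, and how small an exact set for his T-row model can be. Table 1 summarizes the results.

| Requirement | Model | Added valid inequalities | From [4] | Lower bound | Upper bound |
|---|---|---|---|---|---|
| forcing | single-row | none or any | 1 | **2/5** | **2/5** |
| forcing | T-row | none or any | 1/2 | **2/5** | **2/5** |
| exact | T-row | none or any 3-local | 1/2 | **1/5** | **1/5** |
| exact | single-row | none or any 4-local | 1 | 1/8 | 1/5 |
| exact | single-row | Amaral's cuts (12) | 1 | 1/12 | 2/15 |

Table 1: Coefficient of $n^2$ in the number of binary variables. All error terms are $O(n)$.

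The constant $\frac25$ has a combinatorial explanation. A binary variable $x_{ikj}$ ties the relative order of the pair $ik$ to that of the pair $kj$. A group of at most four tied pairs can be reversed without changing any binary variable, but the five sides of a pentagon cannot. So each pair costs at least $\frac45$ of a variable, and an explicit sequence of pentagons attains this rate.

For exactness it suffices to order two halves of $W$ separately, because the linear relaxation merges them optimally. The matching lower bound uses layout instances on which a smaller set gives a wrong value.

## 2 The Single-Row Facility Layout Problem

Amaral's model has variables $x_{ikj}\in[0,1]$ and, for distinct $h,i,j,k\in[n]$, the constraints

$$x_{ikj}+x_{jik}+x_{ijk}=1,\tag{1}$$
$$x_{ihj}\le x_{ihk}+x_{jhk},\tag{2}$$
$$x_{ihj}+x_{ihk}+x_{jhk}\le2.\tag{3}$$

Its objective is obtained by substituting $d_{ij}=\frac{\ell_i+\ell_j}2+\sum_k\ell_kx_{ikj}$.

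We set $u_{ij}:=x_{sij}$ for distinct $i,j\in W$. In a layout, $u_{ij}=1$ means that $i$ and $j$ share a leg and $i$ is nearer to $s$. For distinct $i,j,k\in W$ we call $x_{ikj}$ a *triple variable*. By (1) and (2),

$$|u_{ki}-u_{kj}|\le x_{ikj}\le u_{ki}+u_{kj},\tag{4}$$
$$x_{ikj}+x_{jik}+x_{ijk}\le1.\tag{5}$$

**Lemma 1.** *There is a set $B_0$ of at most $2m$ variables whose values in any $B_0$-feasible point determine an assignment of $W$ to the legs such that:*

*(L1) $u_{ij}=0$ if $i$ and $j$ are in different legs, and $u_{ij}+u_{ji}=1$ otherwise;*

*(L2) every variable other than a triple variable equals $0$, $1$ or some $u_{ij}$, by a rule that depends only on the assignment.*

*Proof.* Fix $j_0\in W$ and let $B_0$ consist of the $m-1$ variables $x_{j_0sj}$. Put $j$ left of $s$ if $x_{j_0sj}=1$. Put all other departments of $W$, including $j_0$, right of $s$. By (2) and (3) with $h=s$, the variable $x_{isj}$ equals $1$ for different legs and $0$ for the same leg. Now (1) gives (L1), and (L2) follows. □

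## 3 The T-Row Facility Layout Problem

In Section 3.1 we extend Lemma 1 to the T-row model, so that both models can be treated together. We construct the pentagons in Section 3.2. Forcing sets, exact sets and cutting planes are studied in Sections 3.3, 3.4 and 3.5.

### 3.1 The MILP model for the $s$-TRFLP

In the model of [4], $y_i$ indicates that $i$ is in row 1. The variable $z_{ij}$ indicates that $i$ precedes $j$ in a common row, read from the left or from the top. Dummy departments $\alpha$ and $\beta$ mark the beginnings of rows 1 and 2. Betweenness variables containing $s$, $\alpha$ or $\beta$ refer to a single row. A triple variable $x_{ikj}$ indicates that $k$ lies on the route from $i$ to $j$, which may change rows.

We now set $u_{ij}:=x_{sij}+x_{\beta ij}$, which has the same meaning in a layout as before. All variables lie in $[0,1]$. Without fixed and unused variables, the constraints of [4, Theorem 3] are (4), (5) and, for distinct $i,j\in W$,

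$$z_{is}+z_{si}=y_i,\qquad z_{ij}=x_{\alpha ij}+x_{\beta ij},\tag{6}$$
$$y_i+y_j-1\le x_{isj}+x_{sij}+x_{sji}=x_{\alpha ij}+x_{\alpha ji}\le y_i,\tag{7}$$
$$1-y_i-y_j\le x_{\beta ij}+x_{\beta ji}\le1-y_i,\tag{8}$$
$$x_{isj}\ge z_{is}+z_{sj}-1,\qquad x_{sij}\ge\max\{z_{si}+z_{ij},\,z_{ji}+z_{is}\}-1.\tag{9}$$

All of them are valid and 3-local. About the objective we only use that it is affine and equals the layout cost at each layout vector.

**Lemma 2.** *Lemma 1 holds for the T-row model with $B_0=\{y_i,z_{is}:i\in W\}$. Moreover, $z_{ij}$ equals $u_{ij}$ or $u_{ji}$ whenever $i$ and $j$ share a leg.*

*Proof.* By (6), exactly one of $z_{is}$, $z_{si}$ and $1-y_i$ equals $1$, and this defines the leg of $i$. If $i$ and $j$ are in different rows, all variables in (6)–(8) containing both $i$ and $j$ vanish. If both are in row 2, then (6)–(8) give $z_{ij}=x_{\beta ij}=u_{ij}$ and $u_{ij}+u_{ji}=1$, and the betweenness variables in (7) vanish.

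Let both be in row 1. Then $x_{\beta ij}=0$, $x_{\alpha ij}=z_{ij}$ and
$$x_{isj}+u_{ij}+u_{ji}=z_{ij}+z_{ji}=1.$$
If both are right of $s$, (9) gives $u_{ij}\ge z_{ij}$ and $u_{ji}\ge z_{ji}$. Hence equality holds and $x_{isj}=0$. If both are left of $s$, we get $u_{ij}=z_{ji}$ and $x_{isj}=0$ in the same way. If $i$ is left and $j$ is right, (9) gives $x_{isj}=1$, so $u_{ij}=u_{ji}=0$, and then $z_{ji}=0$. □

Consider a $B_0$-feasible point of either model. We write $i\prec j$ if $u_{ij}=1$, and call the pair $ij$ *settled* if $u_{ij}$ and $u_{ji}$ are binary. Pairs in different legs are always settled. By (4),

$$x_{ikj}=u_{ki}\quad\text{if } u_{kj}=0.\tag{10}$$

This determines $x_{ikj}$ from $u$ unless $i,j,k$ share a leg.

A *pentagon* is a cycle on five departments of $W$. It has five sides and five diagonals. Its five *angle variables* are the $x_{ikj}$ for which $ik$ and $kj$ are sides.

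**Lemma 3.** *Every $B_0$-feasible point of either model has the following properties.*

*a) If $i,j,k$ share a leg and $i\prec j$, then*
$$x_{kij}=u_{ki},\qquad x_{ikj}=u_{kj}-u_{ki},\qquad x_{ijk}=u_{jk}.\tag{11}$$
*In particular $u_{ki}\le u_{kj}$, and $\prec$ is transitive.*

*b) If the triple variable $x_{ikj}$ is binary and $kj$ is settled, then $ik$ is settled.*

*c) If the diagonals of a pentagon are settled and four of its angle variables are binary, then its sides are settled.*

*Proof.* a) By (4) and (L1), each variable in (11) is at least the stated value. These values add up to $1$, so (5) gives equality.

b) We may assume that $i$ and $k$ share a leg. If $u_{kj}=0$, then $x_{ikj}=u_{ki}$ by (10). If $u_{kj}=1$, then a), applied to $k\prec j$, gives $x_{ikj}=u_{ik}$.

c) By b), either all sides are settled or none is. Suppose none is. Then the five departments share a leg, so $\prec$ directs every diagonal. The diagonals form an odd cycle, along which the directions cannot alternate. Hence two consecutive diagonals satisfy $i\prec k\prec j$. By a) we get $i\prec j$. But $ij$ is a side, a contradiction. □

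### 3.2 A sequence of pentagons

To apply Lemma 3 c) repeatedly, the diagonals of each pentagon must be settled before its sides.

**Proposition 4.** *For every $p\ge1$, the edges of the complete graph $K_p$ can be partitioned into a set $S$ with $|S|\le99p$ and a sequence of pentagons, such that each diagonal of a pentagon lies in $S$ or is a side of an earlier pentagon.*

*Proof.* For $p<200$ we put all edges into $S$. Otherwise let $T:=\lfloor p/40\rfloor$ and take $\mathbb Z_p$ as the vertex set. The *length* of an edge is the cyclic distance of its ends. The edges of a given length below $p/2$ are the $p$ translates of any one of them. We set
$$X_a(t):=10t-a,\qquad Y_a(t):=16T+4t-a,\qquad Z_a(t):=16T-6t+a,$$
so that $Y_a(t)-Z_b(t)=X_{a+b}(t)$. For $t=4,\dots,T-1$ we define four pentagons, omitting the argument $t$.

| | Vertices in cyclic order | Side lengths | Diagonal lengths |
|---|---|---|---|
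| $Q_1$ | $0,Y_0,Z_{17},Y_4,Z_{10}$ | $Y_0,X_{17},X_{21},X_{14},Z_{10}$ | $4,7,X_{10},Y_4,Z_{17}$ |
| $Q_2$ | $0,Y_{10},Z_6,Y_{12},Z_0$ | $Y_{10},X_{16},X_{18},X_{12},Z_0$ | $2,6,X_{10},Y_{12},Z_6$ |
| $Q_3$ | $0,Y_9,Z_0,Y_0,Z_5$ | $Y_9,X_9,X_0,X_5,Z_5$ | $5,9,X_{14},Y_0,Z_0$ |
| $Q_4$ | $0,Y_{11},Z_{12},-1,Z_{14}$ | $Y_{11},X_{23},Z_{13},Z_{15},Z_{14}$ | $1,2,X_{25},Y_{10},Z_{12}$ |

The entries $X_a$, $Z_a$ and $Y_a$ lie in the disjoint intervals $[15,10T)$, $(10T,16T)$ and $(16T,20T)$, respectively. So all lengths are positive and below $p/2$. Among the sides, the subscripts are

- $0,5,9,12,14,16,17,18,21,23$ for $X$, which are distinct modulo $10$;
- $0,9,10,11$ for $Y$, which are distinct modulo $4$;
- $0,5,10,13,14,15$ for $Z$, which are distinct modulo $6$.

Thus a side length determines its letter, its subscript and $t$. The $20(T-4)$ side lengths are therefore distinct, and the translates of all these pentagons are edge-disjoint. Let $S$ consist of the remaining edges. Since $p\le40T+39$,
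$$|S|=p\Big(\frac{p-1}2-20(T-4)\Big)\le99p.$$

We order the translates by increasing $t$, and for equal $t$ as $Q_1,Q_2,Q_3,Q_4$. Diagonals of length at most $9$ lie in $S$. The diagonal lengths $X_{14},Y_0,Z_0$ of $Q_3$ and $Y_{10}$ of $Q_4$ are side lengths of $Q_1$ or $Q_2$ for the same $t$. The other diagonal lengths are
$$X_{10}(t)=X_0(t-1),\qquad X_{25}(t)=X_5(t-2),$$
$$Y_4(t)=Y_0(t-1),\qquad Y_{12}(t)=Y_0(t-3),$$
$$Z_6(t)=Z_0(t-1),\qquad Z_{12}(t)=Z_0(t-2),\qquad Z_{17}(t)=Z_5(t-2).$$
If the argument on the right is at least $4$, this is an earlier side length. Otherwise the distinct residues show that it is not a side length at all, and the diagonal lies in $S$. □

**Corollary 5.** *In either model, for every $A\subseteq W$ there is a set $B_A$ of at most $\frac25|A|(|A|-1)+20|A|$ variables such that all pairs in $A$ are settled in every $(B_0\cup B_A)$-feasible point.*

*Proof.* Apply Proposition 4 to $A$. For each $ij\in S$ take $x_{sij}$ in the single-row model and $z_{ij}$ in the T-row model, which settles $ij$. For each pentagon take four angle variables. Lemma 3 c) settles the pentagons one after another. We have used $\frac45\binom{|A|}2+\frac15|S|$ variables. □

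### 3.3 Forcing sets

All our lower bounds use the following construction. Given a set $B$ of variables, we form an auxiliary graph whose nodes are the $\binom m2$ pairs in $W$ and one extra node $*$. A triple variable $x_{ikj}\in B$ joins $ik$ to $kj$. A variable in $B$ with exactly two indices $i,j\in W$ joins $ij$ to $*$.

The components not containing $*$ are the *classes* of $B$. If there are $\gamma$ classes, then
$$|B|\ge\binom m2-\gamma.$$
We regard a class $C$ as the edge set of a connected graph with vertices $V(C)\subseteq W$.

For an order $\pi$ of $W$, let $\chi^\pi$ be the vector of the layout that places all of $W$ right of $s$ in the order $\pi$. The value of a variable in $\chi^\pi$ depends only on the relative order of its indices in $W$.

**Lemma 6.** *If the pairs on which $\pi$ and $\pi'$ disagree form a union of classes, then $\chi^\pi$ and $\chi^{\pi'}$ agree on $B$.*

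*Proof.* A triple variable $x_{ikj}$ changes only if exactly one of $ik$ and $kj$ is reversed. For $x_{ikj}\in B$ these pairs lie in the same component, so this does not happen. No pair joined to $*$ is reversed, and variables with at most one index in $W$ never change. □

Every connected graph with one to four edges is the set of pairs on which two orders $\sigma,\sigma'$ of its vertices disagree. Indeed, there are ten such graphs, and for $\sigma=(1,2,\dots)$ we can choose $\sigma'$ as in Table 2.

| Edges | Graphs and orders $\sigma'$ |
|---|---|
| 1 | edge $21$ |
| 2 | path $231$ |
| 3 | triangle $321$; star $2341$; path $2413$ |
| 4 | cycle $3412$; triangle with a pendant edge $3241$; star $23451$; path $24153$; the third tree $23514$ |

Table 2: The connected graphs with at most four edges as inversion graphs.

**Theorem 7.** *In the single-row and in the T-row model, with or without additional valid inequalities, the minimum size of a forcing set lies between $\frac25m(m-1)$ and $\frac25m(m-1)+22m$.*

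*Proof.* In a $(B_0\cup B_W)$-feasible point all pairs are settled, so $\prec$ orders each leg linearly. The layout with these legs and orders has the same values $u_{ij}$. By (L2), (10) and (11), it agrees with the point in all variables. This proves the upper bound.

Let $B$ be forcing, and suppose that a class $C$ has at most four edges. Append the departments of $W\setminus V(C)$, in one fixed order, to both $\sigma$ and $\sigma'$. By Lemma 6 we obtain two different layout vectors that agree on $B$. Their midpoint satisfies all valid inequalities and is $B$-feasible, but it is fractional. Hence every class has at least five edges, so $\gamma\le\frac15\binom m2$ and $|B|\ge\frac45\binom m2$. □

### 3.4 Exact sets

We first show that the relaxation merges two ordered sets without further binary variables.

**Proposition 8.** *Let $W=W_1\,\dot\cup\,W_2$. Let $x$ be a $B_0$-feasible point of either model in which all pairs inside $W_1$ and all pairs inside $W_2$ are settled. Then $x$ is a convex combination of layout vectors.*

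*Proof.* Choose $\theta$ uniformly in $(0,1)$. We keep the legs of $x$ and order the pairs inside each part by $\prec$. For $i\in W_1$ and $j\in W_2$ in the same leg, we put $i$ before $j$ if and only if $u_{ij}>\theta$.

By Lemma 3 a), $i\prec i'$ implies $u_{ij}\ge u_{i'j}$, and $j\prec j'$ implies $u_{ij}\le u_{ij'}$. So no directed triangle arises, and we obtain a random layout. The expectation of each $u_{ij}$ is its value in $x$.

Among any three departments, two lie in the same part. Therefore (L2), (10) and (11) express every variable as an affine function of $u$. These functions depend only on the legs and on $\prec$ inside the parts, so they are the same for $x$ and for all the random layouts. Thus the expected layout vector is $x$. □

**Example 2.** *Even without pentagons, $B_0$ and one variable for each pair inside two balanced parts form an exact set. For the T-row model with $n=18$ this needs $98$ binary variables instead of $170$. For the single-row model with $n=35$ it needs $305$ instead of $1122$.*

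A midpoint of layout vectors is never cheaper than an optimal layout, so a lower bound for exact sets needs other points. We use affine combinations with one negative coefficient.

**Lemma 9.** *Let $r\ge3$, and suppose that all constraints of the model are valid and $r$-local. Let $k,a_0,\dots,a_r\in W$ be distinct. Let $\pi_0,\dots,\pi_r$ be orders of $W$ whose vectors agree on $B$, such that*

*(i) every set of at most $r$ departments of $W$ has the same order in $\pi_0$ and in some $\pi_t$ with $t\ge1$;*

*(ii) for $t\ge1$, the only pair among $ka_0,\dots,ka_r$ on which $\pi_t$ and $\pi_0$ disagree is $ka_t$.*

*Then $B$ is not exact. It fails on an instance with integer lengths and weights in which $w_{is}=0$ for all $i\in W$.*

*Proof.* The point
$$\bar x:=\frac{\chi^{\pi_1}+\dots+\chi^{\pi_r}-\chi^{\pi_0}}{r-1}$$
is binary on $B$. On the variables of any one constraint, $\chi^{\pi_0}$ cancels against some $\chi^{\pi_t}$ by (i). There $\bar x$ is an average of layout vectors, so it satisfies the constraint. Hence $\bar x$ is $B$-feasible.

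For $0\le t<t'\le r$, let $\xi_{tt'}$ be $x_{a_tka_{t'}}$ if this variable is $0$ in $\chi^{\pi_0}$, and $1-x_{a_tka_{t'}}$ otherwise. We define the affine function
$$g(x):=\sum_{1\le t<t'\le r}\xi_{tt'}-(r-3)\sum_{t=1}^r\xi_{0t}.$$
For an order $\pi$, let $\varepsilon_t\in\{0,1\}$ indicate whether $\pi$ and $\pi_0$ disagree on $ka_t$. At $\chi^\pi$ we have $\xi_{tt'}=|\varepsilon_t-\varepsilon_{t'}|$. If $h$ indices $t$ satisfy $\varepsilon_t\ne\varepsilon_0$, then
$$g(\chi^\pi)=h(r-h)-(r-3)h=h(3-h)\le2.$$
We have $g(\chi^{\pi_0})=0$, and $g(\chi^{\pi_t})=2$ for $t\ge1$ by (ii). Hence $g(\bar x)=2+\frac2{r-1}$.

It remains to turn $g$ into a layout objective. Write $g(x)=g_0-\sum_{i<j}g_{ij}x_{ikj}$ with integers $|g_{ij}|\le r$, where $g_{ij}=0$ unless $i,j\in\{a_0,\dots,a_r\}$. For a positive integer $L$ we set
$$\ell_k:=L,\qquad \ell_i:=1\quad(i\in W\setminus\{k\}),$$
$$w_{ij}:=(r+1)\ell_i\ell_j+g_{ij}\ge1,\qquad w_{is}:=0\qquad(i,j\in W).$$
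If all of $W$ lies in one leg, each triple in $W$ has exactly one middle element. So $\sum_{i<j}\ell_i\ell_j\sum_h\ell_hx_{ihj}$, taken over $W$, does not depend on the order $\pi$. The cost of such a layout is therefore
$$K-L\,g(\chi^\pi)+R(\pi),\qquad R(\pi):=\sum_{i<j}g_{ij}\sum_{h\in W\setminus\{i,j,k\}}\chi^\pi_{ihj},$$
where $K$ depends neither on $\pi$ nor on $\ell_s$.

The number $\rho:=\max_\pi|R(\pi)|$ does not depend on $L$. All these layouts cost at least $K-2L-\rho$. Since the objective is affine, its value at $\bar x$ is at most $K-2L-\frac{2L}{r-1}+2\rho$. This is strictly smaller for large $L$.

Finally, a layout that uses two legs has two departments of $W$ at distance at least $\ell_s/2$, so it costs at least $\ell_s/2$. For large $\ell_s$, the point $\bar x$ is thus cheaper than every layout. □

Let $U$ be the graph on $W$ whose edges are the classes consisting of a single pair.

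**Theorem 10.** *a) Both models have an exact set of size at most $\frac15m(m-1)+22m$.*

*b) In the T-row model, with or without additional valid 3-local inequalities, every exact set has size at least $\frac15m(m-1)-2m$.*

*Proof.* For a), split $W$ into parts with $|W_1|,|W_2|\le\frac{m+1}2$ and take $B_0\cup B_{W_1}\cup B_{W_2}$. The claim follows from Corollary 5 and Proposition 8.

For b), let $B$ be exact. We may assume $m\ge12$, since otherwise the bound is not positive. Starting from $U$, we repeatedly delete all edges at a vertex of degree between $1$ and $4$. The resulting graph $H$ has $|H|\ge|U|-4m$ edges, and each of its degrees $d(k)$ is $0$ or at least $5$.

Let $C$ be a class with at most four edges. We call $k\in V(C)$ an *end* of $C$ if there are orders $\sigma,\sigma'$ of $V(C)$ that disagree exactly on $C$, with $k$ last in $\sigma$. In Table 2 the largest label is an end. So is the label $1$, because both orders may be reversed.

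*Claim. If $k$ is an end of $C$, then no $b\notin V(C)$ is adjacent in $H$ to $k$ and to all $C$-neighbors of $k$.*

Suppose that $b$ exists. Then $d(k)\ge5$, and at most three $H$-neighbors of $k$ lie in $V(C)$. So $k$ has an $H$-neighbor $b'\notin V(C)\cup\{b\}$. We define four orders.

- For $\pi_0$, take $\sigma$, insert $b$ directly before $k$, and append $b'$ and then the rest of $W$.
- For $\pi_1$, exchange $b$ and $k$ in $\pi_0$.
- For $\pi_2$, exchange $k$ and $b'$ in $\pi_0$.
- For $\pi_3$, proceed as for $\pi_0$, but with $\sigma'$ in place of $\sigma$.

Compared with $\pi_0$, the order $\pi_1$ reverses only $bk$, and $\pi_2$ reverses only $kb'$. The order $\pi_3$ reverses the pairs of $C$ and the pairs $bc$ with $kc\in C$. By Lemma 6 the four vectors agree on $B$.

The only set of at most three departments whose order changes in both $\pi_1$ and $\pi_2$ is $\{b,k,b'\}$, and it keeps its order in $\pi_3$. Choose $a_1=b$, $a_2=b'$, a $C$-neighbor $a_3$ of $k$, and $a_0\notin V(C)\cup\{b,b'\}$. Then Lemma 9 with $r=3$ contradicts exactness, which proves the claim.

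Now fix a list of $W$ by non-increasing degree in $H$. For $d(k)>0$, let $f(k)$ be the first $H$-neighbor of $k$ in this list. We *mark* the ordered pair $(k,c)$, $c\ne k$, if $d(k)>0$ and $c$ is adjacent to $f(k)$ in $H$. Since $d(f(k))$ is at least the average degree of the neighbors of $k$, the number $M$ of marks satisfies
$$M=\sum_{k:\,d(k)>0}\big(d(f(k))-1\big)\ge\sum_{kb\in H}\Big(\frac{d(b)}{d(k)}+\frac{d(k)}{d(b)}\Big)-m\ge2|H|-m\ge2|U|-9m.$$

A class $C$ with $e$ edges contains $2e$ ordered pairs. We bound its number of marks in four cases.

1) Let $e\le2$. Each edge of $C$ has the form $kc$, where $k$ is a leaf and hence an end. A mark in either direction gives a common $H$-neighbor $b$ of $k$ and $c$. A third vertex of $C$ cannot be $b$, because its pair with $c$ is not in $U$. By the claim, $C$ has no marks.

2) Let $e=3$, and let $k$ have the smallest or the largest label in Table 2. Every vertex of $C$ is within distance two of $k$ in $C$. If all pairs $(k,c)$ with $kc\in C$ were marked, $f(k)$ would be adjacent in $H$ to $k$ and all its $C$-neighbors. As $C$ and $H$ have no common edge, $f(k)$ would lie outside $V(C)$, contrary to the claim. There are two choices of $k$, so $C$ has at most $4$ marks.

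3) Let $e=4$. If $(k,c)$ and $(c,k)$ are both marked, then $f(k)$ and $f(c)$ are both common neighbors of $k$ and $c$, so $f(k)=f(c)$. Eight marks would thus give a common $H$-neighbor of all of $V(C)$, contrary to the claim. So $C$ has at most $7$ marks.

4) Let $e\ge5$. Then $C$ has at most $2e\le3e-5$ marks.

Thus the edges of $U$ carry no marks, and each of the other $\gamma-|U|$ classes carries at most $3e-5$. A pair in no class carries at most two. Altogether,
$$2|U|-9m\le M\le3\Big(\binom m2-|U|\Big)-5\big(\gamma-|U|\big).$$
The terms with $|U|$ cancel, leaving $5\gamma\le3\binom m2+9m$. Hence $|B|\ge\binom m2-\gamma\ge\frac25\binom m2-\frac95m$. □

### 3.5 Cutting Planes

Theorem 10 b) does not cover the single-row model, because (2) and (3) can involve four departments of $W$. For the same reason it does not cover the larger cutting planes of [4]. In these cases we obtain a smaller quadratic bound.

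**Theorem 11.** *Let $q\ge2$ be an integer. In either model, with or without additional valid $2q$-local inequalities, every exact set has size at least $\frac{m^2}{4q}-qm$.*

*Proof.* Let $B$ be exact. We may assume $m\ge2q+2$. Suppose that $U$ contains cliques $\{k,a_1,\dots,a_q\}$ and $\{k,a_{q+1},\dots,a_{2q}\}$ that share only $k$. Let $\pi_0$ begin with
$$a_1,\dots,a_q,k,a_{q+1},\dots,a_{2q},a_0,$$
where $a_0$ is any further department. Let $\pi_t$ arise by moving $a_t$ to the position next to $k$ on the other side of $k$. This reverses only edges of $U$, so Lemma 6 applies.

A set omitting $a_t$ keeps its order in $\pi_t$, and the set $\{a_1,\dots,a_{2q}\}$ keeps its order in $\pi_q$. Lemma 9 with $r=2q$ gives a contradiction.

So any two $(q+1)$-cliques of $U$ through a vertex $k$ share an edge at $k$. For each $k$ lying in such a clique, choose one and delete its $q$ edges at $k$. This destroys all $(q+1)$-cliques. By Turán's theorem [14], a graph on $m$ vertices without a $(q+1)$-clique has at most $(1-\frac1q)\frac{m^2}2$ edges. Hence $|U|\le(1-\frac1q)\frac{m^2}2+qm$. All other classes have at least two edges, so
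$$|B|\ge\binom m2-\gamma\ge\frac12\Big(\binom m2-|U|\Big)\ge\frac{m^2}{4q}-qm.\qquad\square$$

Cutting planes can indeed lower the constant below $\frac15$. For $k\in[n]$ and disjoint $S_1,S_2\subseteq[n]\setminus\{k\}$ with $|S_1|=3$ and $|S_2|=2$, Amaral [1] gives the valid 6-local inequality
$$\sum_{\{i,j\}\subseteq S_1}x_{ikj}+\sum_{\{i,j\}\subseteq S_2}x_{ikj}\le\sum_{i\in S_1,\,j\in S_2}x_{ikj}.\tag{12}$$

**Proposition 12.** *The single-row model with all inequalities (12) has an exact set of size at most $\frac2{15}m(m-1)+22m$.*

*Proof.* Split $W$ into three parts of size at most $\frac{m+2}3$ and take $B=B_0\cup B_{W_1}\cup B_{W_2}\cup B_{W_3}$. We show that every $B$-feasible point $x$ is the expected vector of a random layout. The legs are treated separately, and each consists of three chains under $\prec$.

Give each chain an artificial first and last element. Put the three first elements before all others and the three last elements after all others, each in a fixed order, and extend $u$ accordingly. For $k,i,j$ in three different chains, let
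$$F_k(i,j):=\tfrac12(u_{ki}+u_{kj}-x_{ikj})$$
if all three are real departments, and $F_k(i,j):=u_{ki}u_{kj}$ otherwise. In a layout, this indicates that $k$ precedes both $i$ and $j$. By (1) and (L1),
$$F_k(i,j)+F_i(j,k)+F_j(k,i)=1.\tag{13}$$

A *gap* is a pair of consecutive elements of a chain. We build an acyclic network whose nodes are the triples of gaps, one from each chain. Let $k$ be an element, and let $(i,i')$ and $(j,j')$ be gaps of the other two chains. An arc keeps these two gaps and leads from the gap before $k$ to the gap after $k$. Its value is
$$\phi:=F_k(i',j')-F_k(i',j)-F_k(i,j')+F_k(i,j).$$
For artificial $k$ the arc enters or leaves the network, and $\phi=(u_{ki'}-u_{ki})(u_{kj'}-u_{kj})$. These arcs bring one unit into the first node, take one unit out of the last node, and vanish otherwise. Flow conservation at a node is the alternating sum of (13) over the eight choices of one element from each of its gaps.

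We check that $\phi\ge0$ for real $k$. If $i,i',j,j'$ are real, take (12) with $S_1=\{s,i',j'\}$ and $S_2=\{i,j\}$. Substituting $x_{iki'}=u_{ki'}-u_{ki}$ and $x_{jkj'}=u_{kj'}-u_{kj}$ from (11) gives
$$x_{i'kj'}+x_{ikj}\le x_{i'kj}+x_{ikj'},$$
which is $\phi\ge0$.

Otherwise we may assume that $i$ or $i'$ is artificial. Write $\phi=\Delta(i')-\Delta(i)$ with $\Delta(h):=F_k(h,j')-F_k(h,j)$. The function $\Delta$ is $0$ at the first element and $u_{kj'}-u_{kj}\ge0$ at the last. So it suffices to show $0\le\Delta(h)\le u_{kj'}-u_{kj}$ for real $h$. For real $j,j'$ this is $|x_{hkj'}-x_{hkj}|\le x_{jkj'}$, which holds by (2). If $j$ or $j'$ is artificial, it follows from
$$\max\{0,u_{kh}+u_{kl}-1\}\le F_k(h,l)\le\min\{u_{kh},u_{kl}\},\qquad l\in\{j,j'\}.$$
For real $l$ these bounds are (2) and (3) for $s,h,l$ with middle index $k$, and for artificial $l$ they are immediate.

Thus $\phi$ is a unit flow and decomposes into paths. Each path merges the three chains into one order. In the resulting random order, $\phi$ is the probability that $k$ falls into the gaps $(i,i')$ and $(j,j')$. By telescoping, $k$ precedes $i$ and $j$ with probability $F_k(i,j)$. Taking $j$ last shows that $u_{ki}$ has the correct expectation. The same then holds for $x_{ikj}$ with $i,j,k$ in different chains. All other variables follow from (L2), (10) and (11), as in Proposition 8. □

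## 4 The Multi-Bay Facility Layout Problem with three rows

In the three-bay problem, three parallel rows are connected at their left ends, and neighboring rows are at distance $w^B_{path}$. By [4, Proposition 8], this is the $s$-`TRFLP` with path width zero, where $s$ is an additional department of length $2w^B_{path}$ whose weights are all zero. The model of Section 3.1 therefore applies with $m=n$.

**Corollary 13.** *For this model of the three-bay problem with $n$ departments, where $w^B_{path}$ is part of the input, a smallest forcing set has size $\frac25n^2+O(n)$ and a smallest exact set has size $\frac15n^2+O(n)$.*

*Proof.* The instances in Lemma 9 have $w_{is}=0$ and work for every path width of the T. So they are three-bay instances with $w^B_{path}=\ell_s/2$, and Theorems 7 and 10 apply. □

## 5 Conclusion and Future Work

Up to linear terms, Dahlbeck's forcing sets can be reduced to two fifths of their size in the single-row model and to four fifths in the T-row model, and no further. If only the optimal value has to be correct on all instances, two fifths of his binary count is necessary and sufficient in the T-row model.

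We have not determined the constant for exact sets in the single-row model. It lies between $\frac18$ and $\frac15$, and between $\frac1{12}$ and $\frac2{15}$ with the cuts (12).

We make no claim about running times. Our pentagon construction saves variables only for sets of at least $200$ departments. Proposition 8 applies at every size, and testing it in a branch-and-cut algorithm is a natural next step.
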